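# The long-run joint distribution of scenario solutions in asynchronous Lagrangian decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Scenario decomposition codes for two-stage stochastic mixed-integer programs (SMIP) often build primal candidates by averaging the current solutions of several scenarios, whereas the theory of primal recovery concerns averages over iterations. We study the long-run joint distribution of the current solutions in the smoothed asynchronous block-coordinate subgradient method. We assume exactly solved polyhedral subproblems, uniformly drawn scenarios, and bounded delays generated separately by each scenario. For stepsizes of order $k^{-q}$ with $1/2<q<1$, every limit point of the empirical distribution is a mixture of laws under which each solution has mean $u^*$, the smoothed convexified optimum, and all but $d$ solutions are independent. Here $d$ is the dimension of the smallest face of the first-stage polytope containing $u^*$. A random perturbation of the stepsize, of vanishing relative size, removes the exceptions and allows $q=1$. The number of scenarios that set a binary variable to one is then asymptotically binomial. If, moreover, the first stage is an unconstrained binary vector and the recourse is Lipschitz, rounding the average gives a guarantee that no recovery procedure can improve in the worst case. Finally, we give instances on which averaging never finds an optimal solution under synchronous updates, but finds one with frequency arbitrarily close to 1 under asynchronous updates.

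**Keywords** Asynchronous algorithm · Stochastic programming · Primal recovery · Subgradient method

**Mathematics Subject Classification** 90C15 · 90C11 · 68W15 · 68W20

## 1 Motivation

Power system operators commit thermal generators before renewable supply and outages are known. With $N$ scenarios, this stochastic unit commitment problem takes the form of the SMIP

$$\max_{u,v,w}\ \sum_{i=1}^N c_i^T(v_i,w_i)\quad\text{s.t.}\quad u\in\mathcal U,\quad (v_i,w_i)\in\mathcal D_i,\quad v_i=u,\quad i=1,\dots,N. \tag{1}$$

Here $u\in\mathbb R^n$ is the first-stage decision, $v_i$ is its copy in scenario $i$, and $w_i$ is the recourse.

Aravena and Papavasiliou [2] relax the constraints $v_i=u$ and update the multipliers of one randomly drawn scenario at a time. Their master process stores the latest first-stage solution of each scenario. We call this list the *table*. Their most successful recovery heuristic samples $M$ scenarios, averages the corresponding entries of the table, and projects the result onto the feasible first-stage decisions. With $M=N$, this is essentially the heuristic of Carøe and Schultz [8].

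It is not clear why this should work. In the presence of a duality gap, the entries of the table can oscillate forever. Their averages over iterations behave well, but the heuristic averages over scenarios at a single iteration, and it gains nothing if the scenarios oscillate in phase. We therefore ask: *what is the joint distribution of the table in the long run?*

Drawing scenarios at random should scramble their phases. However, all scenarios interact through the variable $u$. This interaction becomes weak, but subproblem solutions are discontinuous in the multipliers, so an arbitrarily weak signal can decide a near tie. The main task of this paper is to control this effect.

### 1.1 Relevant literature

Primal recovery by averaging over iterations is analyzed by Larsson et al. [16], Anstreicher and Wolsey [1] and Nedić and Ozdaglar [18]. Dubois-Taine et al. [11] obtain a recent guarantee of this type for a stochastic dual subgradient method. Bareilles et al. [3] study randomized and asynchronous progressive hedging for convex problems, where proximal terms make the scenario solutions converge. These results do not describe the relation between oscillating solutions of different scenarios.

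The closest work on the oscillations themselves is by Bolte et al. [7]. They study limits of empirical measures of subgradient sequences and show that subgradients average to zero locally. Welling [20] uses the same cancellation to generate pseudo-samples with prescribed means. Both are statements about first moments. Bettin et al. [4] analyze greedy signed harmonic sums, that is, the subgradient method on $|x-\tau|$ with stepsize $1/k$. For all but countably many $\tau$, the iterates keep returning to the kink with an error much smaller than the stepsize. Near ties therefore cannot be dismissed as nongeneric.

We borrow two further ideas. The passage from a sequence to a stationary process follows Furstenberg [12]. The confinement of subgradient iterates to within a few steps of the minimizers of a polyhedral function appears in Block and Levin [6] and Huang and Neely [14]. Bounds on the duality gap of scenario decomposition for packing and covering problems are given in [9,10].

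### 1.2 Contributions

To our knowledge, we give the first description of the joint distribution of the subproblem solutions in a dual subgradient method. Under the assumptions of Sect. 2, the long-run distribution of the table is a mixture of laws with the correct marginal means and with at most $d$ exceptions to independence. There are no exceptions if the stepsize is slightly perturbed (Theorem 1). The result holds for every tie-breaking rule, including rules that observe all scenarios.

The proof shows that a scenario can remain sensitive to the others only if a certain accumulated margin stays tight. If more than $d$ scenarios did so, a linear combination of their margins would be a nontrivial martingale, contradicting the central limit theorem.

We then derive consequences for primal recovery: an error bound for the average over scenarios, a binomial law for binary variables (Corollary 1), and a worst-case optimal rounding guarantee for Lipschitz recourse on the binary cube (Theorem 2). Theorem 3 shows that the order of updates can decide whether the heuristic ever finds an optimal solution. All positive results concern long-run frequencies, and we prove no rates.

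### 1.3 Notation and paper organization

Norms are Euclidean unless indicated, and $\mathcal P_{\mathcal U}$ denotes projection onto $\mathcal U$. The index $i$ runs over scenarios and $j$ over coordinates.

Section 2 presents the method and our assumptions. Section 3 analyzes the distribution of the table. Section 4 applies the analysis to primal recovery, Sect. 5 compares against the synchronous method, and Sect. 6 concludes. All proofs are in the Appendix.

## 2 Scenario decomposition and the asynchronous method

### 2.1 Dual problem

Let $h_i(v)$ be the best objective value of scenario $i$ when its first-stage decision is $v$. Following [2], we fix $\mu>0$ and $u_0\in\mathcal U$ and minimize the smoothed dual function $f(x)=f_0^\mu(x)+\sum_i f_i(x_i)$ over $x\in\mathbb R^{nN}$, where

$$f_0^\mu(x)=\max_{u\in\mathcal U}\Big(-\sum_i x_i^Tu-\frac\mu2\|u-u_0\|^2\Big),\qquad f_i(x_i)=\max_{v\in V_i}\big(h_i(v)+x_i^Tv\big). \tag{2}$$

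**Assumption 1** (*Polyhedral subproblems*) The set $\mathcal U$ is a polytope, of diameter $D$. The sets $V_i\subseteq\mathcal U$ are finite and their convex hulls have a common point. Subproblems are solved exactly.

For a bounded mixed-integer linear subproblem, $V_i$ can be taken to consist of the first-stage parts of the extreme points of $\operatorname{conv}\mathcal D_i$.

The maximizer in $f_0^\mu$ is $u(x)=\mathcal P_{\mathcal U}[u_0-\mu^{-1}\sum_i x_i]$. Let $\bar h_i$ be the concave envelope of $h_i$ on $\operatorname{conv}V_i$. Put $H=\sum_i h_i$ and $\bar H=\sum_i\bar h_i$, and define

$$u^*=\arg\max_u\Big(\bar H(u)-\frac\mu2\|u-u_0\|^2\Big).$$

This is a linearly constrained concave quadratic program, so it has Lagrange multipliers. Hence $f$ has a minimizer, and every minimizer $x^*$ satisfies $u(x^*)=u^*\in\partial f_i(x_i^*)$. Consequently

$$F_i(x_i):=f_i(x_i)-x_i^Tu^*\quad\text{is minimized at }x_i^*,\qquad \min F_i=\bar h_i(u^*).$$

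For sufficiently small $\mu$, the value $\bar H(u^*)$ equals the Lagrangian bound $\max\bar H$ [17].

We denote by $d$ the dimension of the smallest face of $\mathcal U$ containing $u^*$. If $\mathcal U\subseteq[0,1]^n$, then $d$ is at most the number of fractional coordinates of $u^*$.

### 2.2 Computation model

The method is driven by independent and identically distributed *events* $\omega_k=(J_k,\theta_k)$, $k\ge0$. The scenario $J_k$ is uniform on $\{1,\dots,N\}$. The *mark* $\theta_k$ is independent of $J_k$ and takes finitely many values. It determines:

- a flag $\chi_k\in\{0,1\}$, which equals 1 with positive probability and indicates an update;
- a lag $l_k\in\{0,\dots,L\}$;
- a uniform sign $s_k\in\{-1,1\}$, independent of $\chi_k$.

Write $\chi_i^k=\chi_k\mathbb 1[J_k=i]$ and $\beta=\mathbb E\chi_i^k>0$. With $u^k=u(x^k)$, and $u^k=u^0$ for $k<0$, the update rule is

$$x_i^{k+1}=x_i^k-\chi_i^k\lambda_k\big(v_i^k-u^{k-l_k}\big),\qquad i=1,\dots,N, \tag{3}$$

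where $v^k=(v_1^k,\dots,v_N^k)$ is the table. As in [2], the delay of an entry is counted in updates of its own scenario.

**Assumption 2** (*Local delays*) Scenario $i$ has a state $\sigma_i^k$ in a finite set. This state changes only when $J_k=i$, and then as a fixed function of $(\sigma_i^k,\theta_k)$, which may depend on $i$. The state determines a delay $\ell\in\{0,\dots,L\}$. The entry $v_i^k$ is a maximizer in (2) at $x_i^{\tau_i(k)}$, where $\tau_i(k)=k$ if $\ell=0$, and otherwise $\tau_i(k)$ is the index of the $\ell$-th most recent update of $i$ before event $k$ (or $0$ if there is none). Ties are broken arbitrarily, provided that $\omega_k$ is independent of the history $\mathcal F_k$, which includes $v^k$.

The serial method of [2] is the case $L=0$, $\chi_k\equiv1$. Events with $\chi_k=0$ can represent completed solves. For example, let updates occur at Poisson times and let each update launch a solve whose duration is exponential with a scenario-dependent mean. If the table keeps the newest result and delays are truncated at $L$, uniformization gives a model of the above form.

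**Assumption 3** (*Stepsize*) Let $\kappa_k$ be the number of updates before event $k$, and let $\gamma_0,r>0$. Then

$$\gamma_k=\frac{\gamma_0}{(1+r\kappa_k)^q},\qquad \lambda_k=\gamma_k\big(1+\varepsilon s_k\sqrt{\gamma_k}\big).$$

The stepsize is either *plain*, with $\varepsilon=0$ and $1/2<q<1$, or *perturbed*, with $0<\varepsilon<\gamma_0^{-1/2}$ and $1/2<q\le1$.

We set $(d_0,\eta_k)=(d,\gamma_k)$ for the plain stepsize and $(d_0,\eta_k)=(0,\sqrt{\gamma_k})$ for the perturbed one. Assumptions 1–3 are in force throughout.

## 3 Long-run distribution of the table

We begin with the convergence of the multipliers. The first assertion below is the counterpart of [2, Thm. 1] in our model.

**Proposition 1** *With probability 1, $x^k$ converges to a minimizer $x^*$ of $f$, $u^k\to u^*$, and $F_i(x_i^k)-\min F_i=O(\gamma_k)$ for all $i$.*

### 3.1 Stationary regimes

We magnify the method around its limit. For $v\in V_i$, and for each difference $a$ of two points of some $V_i$, define the *score* and the *offset*

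$$G_{i,v}^k=\frac{h_i(v)+(v-u^*)^Tx_i^k-\min F_i}{\gamma_k},\qquad W_a^k=\frac{a^T(u^k-u^*)}{\eta_k}.$$

We regard these as elements of $[-\infty,\infty]$, so that $S^k=(v^k,\sigma^k,G^k,W^k)$ lies in a compact space. Let $\Omega$ be the compact space of two-sided sequences $(S^t,\omega_t)_{t\in\mathbb Z}$. A run of the method, extended arbitrarily to negative times, is a point of $\Omega$. Let $Q_K$ be the uniform distribution on its shifts by $0,\dots,K-1$. Let $\mathcal G_t$ be the $\sigma$-field generated by the states up to time $t$ and the events before time $t$.

**Definition 1** (*Regime*) A regime of a run is an ergodic shift-invariant probability measure on $\Omega$ under which:

1. almost every sequence is a limit of shifts of the run by amounts tending to infinity;
2. each $\omega_t$ has its original distribution and is independent of $\mathcal G_t$.

**Proposition 2** *With probability 1, every weak limit point of $(Q_K)$ is a mixture of regimes.*

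In a regime, we define $\tau_i(t)$ as in Assumption 2 and put $g_i^t=v_i^t-u^*$. We write $A_i$ for the support of $v_i^0$. Propositions 3–5 and Lemma 1 hold for every regime of almost every run, and their probabilities and expectations refer to that regime.

**Proposition 3** *We have $\mathbb Ev_i^0=u^*$ and $\mathbb Eh_i(v_i^0)=\bar h_i(u^*)$. The scores of the points of $A_i$ are bounded, and the sums $\sum_{0\le t<T}\chi_i^tg_i^t$ are bounded by a constant independent of $T$.*

### 3.2 Free and locked scenarios

In a regime, the scores of a scenario evolve without reference to the other scenarios. Dependence can enter only through the resolution of ties.

**Definition 2** (*Locked scenario*) For distinct $v,v'\in A_i$, we say that $v$ *wins a tie* against $v'$ at time $t$ if $v_i^t=v$ and $G_{i,v}^{\tau_i(t)}=G_{i,v'}^{\tau_i(t)}$. We write $v\succ v'$ if this has positive probability. Scenario $i$ is *locked* if $v\succ v'$ and $v'\succ v$ for some pair, and *free* otherwise.

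**Proposition 4** *The entries $v_i^0$ of the free scenarios are mutually independent.*

The next lemma is the central step. A tie between scores is decided by a margin of smaller order. If both outcomes keep occurring, this margin cannot wander away.

**Lemma 1** *Suppose that $v\succ v'\succ v$ in scenario $i$, and let $a=v-v'$. Then $W_a^t$ is almost surely finite, and the random variables*

$$C_i(T)=\sum_{0\le t<T}\chi_i^t\big(W_a^{t-l_t}-\varepsilon s_t\,a^Tg_i^t\big),\qquad T\ge0,$$

*form a tight family.*

With the perturbed stepsize, the random signs make $C_i$ diffuse. With the plain stepsize, feedback through $u$ could conceivably hold $C_i$ in place, but this feedback has only $d$ degrees of freedom.

**Proposition 5** *At most $d_0$ scenarios are locked.*

Call a distribution of tables *$d_0$-decoupled* if every entry satisfies $\mathbb Ev_i=u^*$ and $\mathbb Eh_i(v_i)=\bar h_i(u^*)$, and if the entries are mutually independent after at most $d_0$ of them are removed. Combining the preceding results gives our main theorem.

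**Theorem 1** *Let Assumptions 1–3 hold. With probability 1, every limit point of the empirical distribution of $v^0,\dots,v^{K-1}$, as $K\to\infty$, is a mixture of $d_0$-decoupled distributions. Here $d_0=d$ for the plain stepsize and $d_0=0$ for the perturbed stepsize.*

The theorem requires no genericity of the data, and the decomposition of $u^*$ into points of $V_i$ need not be unique. For the plain stepsize, the independence statement is informative only if $N\ge d+2$.

## 4 Primal recovery

The iterates $u^k$ already approach $u^*$. Theorem 1 describes the different object on which the heuristics of [2,8] operate. Let $\bar v^k=\frac1N\sum_i v_i^k$.

**Corollary 1** *Under Assumptions 1–3, the following hold with probability 1.*

*(a) The average over scenarios satisfies*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\|\bar v^k-u^*\|^2\le D^2\Big(\frac1{\sqrt N}+\frac{d_0}N\Big)^2.$$

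*(b) Let $V_i\subseteq\{0,1\}^n$ and let the stepsize be perturbed. For every coordinate $j$ and every set $I$ of $M$ scenarios, the empirical distribution of $\sum_{i\in I}v_{ij}^k$ converges to $\operatorname{Bin}(M,u_j^*)$. The time average in (a) converges to $\frac1N\sum_j u_j^*(1-u_j^*)$.*

*(c) Let $V_i\subseteq\{0,1\}^n$ and let the stepsize be plain. Suppose that a set $I$ of $M$ scenarios is drawn uniformly and independently at every event. Then every limit point of the empirical distribution of $\sum_{i\in I}v_{ij}^k$ is within total variation distance $Md/N$ of $\operatorname{Bin}(M,u_j^*)$.*

The binomial law depends on the instance only through $u_j^*$. It shows that the scenarios do not approach agreement unless $u^*$ is binary. Instead, they come to behave like independent random roundings of $u^*$.

Independence also yields a guarantee on the objective value. For $B\sim\operatorname{Bin}(N,p)$, define $b_N(p)=\frac1N\mathbb E\min\{B,N-B\}$.

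**Theorem 2** *Let Assumptions 1–3 hold with $\mathcal U=[0,1]^n$ and $V_i=\{0,1\}^n$. Suppose that $|h_i(v)-h_i(v')|\le\frac\Lambda N\|v-v'\|_1$ for all $i,v,v'$. Let $\bar u^k$ be a point of $\{0,1\}^n$ nearest to $\bar v^k$. Then, with probability 1,*

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}H(\bar u^k)\ \ge\ \bar H(u^*)-\Lambda\sum_{j=1}^n\Big(b_N(u_j^*)+\frac{2d_0}N\,u_j^*(1-u_j^*)\Big). \tag{4}$$

*Conversely, for every $N$ and every rational $p\in(0,1)$, there is such an instance with $u^*=u_0=p\mathbf 1$ and $\max H=\bar H(u^*)-\Lambda n\,b_N(p)$.*

For the perturbed stepsize, the right-hand side of (4) thus equals the optimal value on these instances. No recovery procedure can guarantee more in terms of $N$, $\Lambda$ and $u^*$.

## 5 Comparison against the synchronous method

The synchronous method updates all scenarios at once and without delays:

$$x_i^{k+1}=x_i^k-\lambda_k(v_i^k-u^k),\qquad i=1,\dots,N.$$

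We use the stepsize of Assumption 3 with $\kappa_k=k$. The following result shows that this method can keep distinct scenarios in phase forever.

**Theorem 3** *Fix $m\ge3$, $\mu>0$ and the parameters of Assumption 3. There is an instance with $N=m!$ distinct scenarios, $V_i=\{0,1\}^{2m}$, $\mathcal U=[0,1]^{2m}$, $u_0=\frac1m\mathbf 1$ and positive costs $-H$, together with a fixed tie-breaking rule, such that the following hold from $x^0=0$.*

*(a) At every iteration of the synchronous method, every projection onto $\{0,1\}^{2m}$ of a convex combination of table entries costs at least twice the optimum.*

*(b) In the asynchronous method, project the average of three distinct entries, sampled uniformly and independently at each event. With probability 1, the lower limiting frequency with which this gives an optimal solution is at least $1-3/m-6m/m!$.*

Part (a) covers single scenario solutions, the full average, and every choice of sample size or importance weights. Part (b) applies to the plain stepsize and to the serial method, so the benefit is due to the random order of updates alone.

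## 6 Conclusions

The usual argument for asynchronous decomposition is that it avoids idle processors. We have shown that its random order of updates has a second effect. Under Assumptions 1–3, it decouples the scenario solutions, with at most $d$ exceptions, and so justifies averaging over scenarios.

Several questions remain open. We do not know whether locked scenarios can actually occur with the plain stepsize, or what happens for the plain stepsize with $q=1$. Our analysis does not cover the dynamic Polyak stepsize of [2], which depends on the whole table. Nor does it cover inexact subproblem solutions, or delays that are correlated through a shared pool of workers. Finite-time bounds would be needed in order to relate the results to runs of operational length.

## Appendix: Proofs

Besides standard ergodic theory and the strong law for bounded martingale differences, we use three published results.

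- *Robbins–Siegmund* [19]. Suppose that nonnegative adapted sequences satisfy $\mathbb E[X_{k+1}|\mathcal F_k]\le X_k-Y_k+Z_k$, with $\sum Z_k<\infty$ almost surely. Then, almost surely, $X_k$ converges and $\sum Y_k<\infty$.
- *Hoffman* [13]. If a maximum $F$ of finitely many affine functions attains its minimum, then $F-\min F\ge c\operatorname{dist}(\cdot,\arg\min F)$ for some $c>0$.
- *Billingsley–Ibragimov* [5,15]. If $(\zeta_t)$ is a stationary ergodic square-integrable martingale difference sequence, then $T^{-1/2}\sum_{t<T}\zeta_t$ converges in law to $\mathcal N(0,\mathbb E\zeta_0^2)$. In particular, if the partial sums are tight, then $\zeta_0=0$ almost surely.

By the law of large numbers, the $m$-th update of each scenario occurs at an index asymptotic to $m/\beta$. Hence, almost surely,

$$\gamma_k\asymp k^{-q},\qquad \frac{\gamma_{k+1}}{\gamma_k}=1+O(1/k),\qquad \frac{\gamma_{\tau_i(k)}}{\gamma_k}\to1,\qquad \frac1k=o(\eta_k). \tag{5}$$

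The last relation is where $q<1$ is needed for the plain stepsize. Note also that $\lambda_k\le2\gamma_k$ and $\lambda_k/\gamma_k\to1$.

**Proof of Proposition 1** Each update has length at most $2D\gamma_k$. Since $v_i^k$ is optimal at $x_i^{\tau_i(k)}$, its suboptimality at $x_i^k$ is at most

$$D\|x_i^k-x_i^{\tau_i(k)}\|\le2D^2L\gamma_{\tau_i(k)}.$$

Likewise, the suboptimality of $u^{k-l_k}$ in $f_0^\mu(x^k)$ is at most $2D^2L\gamma_{k-L}$, where $\gamma_k=\gamma_0$ for $k<0$. Thus $(v_i^k-u^{k-l_k})_i$ is a $\Delta_k$-subgradient of $f$ at $x^k$, with $\Delta_k=2D^2L(\gamma_{k-L}+\sum_i\gamma_{\tau_i(k)})$.

Let $y$ minimize $f$. Averaging first over $J_k$ and then over $\theta_k$ gives

$$\mathbb E\big[\|x^{k+1}-y\|^2\,\big|\,\mathcal F_k\big]\le\|x^k-y\|^2-2\beta\gamma_k\big(f(x^k)-\min f\big)+2\beta\gamma_k\Delta_k+4D^2\gamma_k^2.$$

The last two terms are summable by (5). By Robbins–Siegmund, almost surely $\liminf f(x^k)=\min f$, and $\|x^k-y\|$ converges for all $y$ in a countable dense set of minimizers. The bounded sequence $x^k$ therefore has a limit point $x^*$ that is a minimizer, and it converges to that point. By continuity, $u^k\to u^*$.

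Now fix $i$. Let $\delta_m$ be the distance from $x_i$ to $\arg\min F_i$ just before the $m$-th update of $i$, and let $\gamma_{(m)}$ be the value of $\gamma_k$ at that update. By Hoffman's bound, $F_i-\min F_i\ge2c\operatorname{dist}(\cdot,\arg\min F_i)$ for some $c>0$.

At this update, $v_i^k-u^*$ is an $O(\gamma_{(m)})$-subgradient of $F_i$, and $\|u^{k-l_k}-u^*\|\le c$ if $m$ is large. Expanding the squared distance to the nearest minimizer, we obtain a constant $c_1$ such that, for large $m$,

$$\delta_{m+1}^2\le\delta_m^2-c\gamma_{(m)}\delta_m+c_1\gamma_{(m)}^2.$$

Put $c_2=\max\{2c_1/c,\,c\}$. There are two cases.

- If $\delta_m\ge c_2\gamma_{(m)}$, then $\delta_{m+1}\le\delta_m-c\gamma_{(m)}/4$.
- Otherwise, $\delta_{m+1}\le(c_2+2D)\gamma_{(m)}$.

The second case occurs infinitely often, because $\sum_m\gamma_{(m)}=\infty$. Let $c_3=2(c_2+2D)$. For large $m$ we have $\gamma_{(m)}\le2\gamma_{(m+1)}$ and $c_3(\gamma_{(m)}-\gamma_{(m+1)})\le c\gamma_{(m)}/4$. Induction from a late occurrence of the second case then gives $\delta_m\le c_3\gamma_{(m)}$. Since $F_i$ is Lipschitz, the result follows. □

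**Proof of Proposition 2** Let $\varphi$ be a continuous function of finitely many of the coordinates that generate $\mathcal G_0$, and let $w$ be a possible event. Define

$$\Phi=\varphi\cdot\big(\mathbb 1[\omega_0=w]-\mathbb P(\omega_0=w)\big).$$

The values of $\Phi$ at successive shifts of the run are bounded martingale differences, so $\int\Phi\,dQ_K\to0$ almost surely. This holds simultaneously for a countable dense family of functions $\varphi$.

Every limit point $Q$ is shift invariant, and by the above it satisfies property 2. Every neighborhood of a point in the support of $Q$ contains infinitely many shifts of the run, which gives property 1.

An invariant event can be approximated by cylinder events, and these can be shifted into the past. It therefore agrees $Q$-almost surely with an event of $\mathcal G_0$. Hence each $\Phi$ has conditional expectation zero given the invariant $\sigma$-field. It follows that almost every ergodic component of $Q$ has both properties. □

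In the next four proofs we fix a run that satisfies (5) and Proposition 1, and a regime of that run. When shifts of the run converge to a sequence, the discrete coordinates $v,\sigma,\omega$ eventually agree with those of the sequence on any finite window. Passing to the limit in (3), we obtain, almost surely and for all $t$,

$$G_{i,v}^{t+1}=G_{i,v}^t-\chi_i^t(v-u^*)^Tg_i^t,\qquad G_{i,v}^t\le\bar G, \tag{6}$$

$$G_{i,v_i^t}^{\tau_i(t)}=\max_{v\in V_i}G_{i,v}^{\tau_i(t)}\ge0. \tag{7}$$

The finite constant $\bar G$ comes from Proposition 1, and scores may equal $-\infty$. The delay states obey their original transition rule.

**Proof of Proposition 3** Let $\nu_i$ be the law of $v_i^0$, and let $v\in A_i$. By ergodicity, $v$ appears in the table at some time. By (7) and (6), its score is then finite at all times.

The bounded increments of a finite stationary process have mean zero, by the ergodic theorem. Since $\chi_i^0$ is independent of $g_i^0$, (6) gives $(v-u^*)^T\mathbb Eg_i^0=0$. Averaging this identity over $v\sim\nu_i$ gives $\|\mathbb Eg_i^0\|^2=0$.

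By (6), the sum $\sum_{v\in A_i}\nu_i(v)G_{i,v}^t$ is now independent of $t$. By ergodicity it is a constant. Each score is at most $\bar G$, so each score in this sum is also bounded below.

The vector $\sum_{0\le t<T}\chi_i^tg_i^t$ lies in the span of $A_i-u^*$. Its inner product with $v-u^*$ is $G_{i,v}^0-G_{i,v}^T$ for every $v\in A_i$. It is therefore bounded.

Finally, a finite score requires the numerator of $G_{i,v}^k$ to tend to zero along a subsequence. Thus $h_i(v)+(v-u^*)^Tx_i^*=\bar h_i(u^*)$ for all $v\in A_i$. Averaging over $\nu_i$ completes the proof. □

**Proof of Proposition 4** Let $i$ be free. Almost surely, for all $t$, the entry $v_i^t$ maximizes the scores at time $\tau_i(t)$ over $A_i$, and $v_i^t\succ v'$ for every other maximizer $v'\in A_i$. At most one maximizer has this property. Hence $v_i^t$ is a fixed function of the vector $(G_{i,v}^{\tau_i(t)})_{v\in A_i}$.

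Let $X_i^t$ consist of $\sigma_i^t$, the current score vector on $A_i$, and the score vectors just before the last $L$ updates of $i$. Then $v_i^t$ is a function of $X_i^t$. By (6), $X_i^{t+1}=X_i^t$ if $J_t\ne i$, and otherwise $X_i^{t+1}$ is a fixed function of $(X_i^t,\theta_t)$.

Let $\Pi$ be an independent Poisson variable with mean $T$. By Poisson splitting, the lists of marks that different scenarios receive during events $0,\dots,\Pi-1$ are mutually independent. They are also independent of $\mathcal G_0$. For arbitrary functions $\varphi_i$, stationarity therefore gives

$$\mathbb E\prod_i\varphi_i(v_i^0)=\mathbb E\prod_i\varphi_i(v_i^\Pi)=\mathbb E\prod_i\mathbb E\big[\varphi_i(v_i^\Pi)\,\big|\,\mathcal G_0\big], \tag{8}$$

where the products run over the free scenarios.

Let $R$ be the unitary shift operator on $L^2$. Averaging $\varphi_i(v_i^\Pi)$ over $\Pi$ gives $e^{T(R-\mathrm{Id})}\varphi_i(v_i^0)$. On the unit circle, the function $e^{T(z-1)}$ is bounded by 1 and tends to $\mathbb 1[z=1]$ as $T\to\infty$. By the spectral theorem and ergodicity, $e^{T(R-\mathrm{Id})}\varphi_i(v_i^0)\to\mathbb E\varphi_i(v_i^0)$ in $L^2$.

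The conditional expectations in (8) have the same limits and are uniformly bounded. Thus $\mathbb E\prod_i\varphi_i(v_i^0)=\prod_i\mathbb E\varphi_i(v_i^0)$. □

**Proof of Lemma 1** We have $\|u^{k+1}-u^k\|\le2D\gamma_k/\mu$ and $\eta_{k+1}/\eta_k\to1$. Hence, in the regime, $W_a^t$ is finite for all $t$, or identically $+\infty$, or identically $-\infty$.

Let $\mathcal T$ be the set of indices $\tau_i(t)$ such that $v$ wins a tie against $v'$ at time $t$. Define $\mathcal T'$ with the roles reversed. By ergodicity, both sets are almost surely unbounded above and below.

Take $b\in\mathcal T$ and $b'\in\mathcal T'$. Write $\sum_b^{b'}$ for the sum over $b\le t<b'$ if $b\le b'$, and for minus the sum over $b'\le t<b$ otherwise. The scores of $v$ and $v'$ are finite and equal at both $b$ and $b'$, so (6) gives

$$\sum\nolimits_b^{b'}\chi_i^t\,a^Tg_i^t=0. \tag{9}$$

Let $k\to\infty$ along shifts of the run that converge to the sequence under consideration. For large $k$, the point $v$ is optimal at $x_i^{k+b}$ and the point $v'$ is optimal at $x_i^{k+b'}$. Adding the two optimality inequalities and using (3), we find

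$$0\ge a^T\big(x_i^{k+b'}-x_i^{k+b}\big)=\sum\nolimits_b^{b'}\chi_i^t\lambda_{k+t}\Big(a^T\big(u^{k+t-l_t}-u^*\big)-a^Tg_i^t\Big).$$

Here $\chi_i^t$, $l_t$, $s_t$ and $g_i^t$ belong to the limiting sequence, and quantities with an index containing $k$ belong to the run.

By (5), $\lambda_{k+t}=\gamma_k\big(1+\varepsilon s_t\eta_k+o(\eta_k)\big)$ on this fixed window. The leading term cancels by (9). Dividing by $\gamma_k\eta_k$ leaves

$$\sum\nolimits_b^{b'}\chi_i^t\Big((1+o(1))\,W_a^{k+t-l_t}-\varepsilon s_t\,a^Tg_i^t\Big)\le o(1). \tag{10}$$

If $W_a\equiv+\infty$, we contradict (10) by choosing $b<b'$ with an update of $i$ in between. If $W_a\equiv-\infty$, we choose $b'<b$ instead. So $W_a$ is finite. Extending $C_i$ to negative times by $C_i(T)=\sum_0^T$, we conclude from (10) that

$$C_i(b')\le C_i(b)\qquad\text{for all }b\in\mathcal T,\ b'\in\mathcal T'.$$

Let $b(T)$ and $b'(T)$ be the first elements of $\mathcal T$ and $\mathcal T'$ at or after $T$. Then

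$$\big[C_i(T)-C_i(b(T))\big]+C_i(b'(0))\ \le\ C_i(T)\ \le\ \big[C_i(T)-C_i(b'(T))\big]+C_i(b(0)).$$

By stationarity, the laws of the two brackets do not depend on $T$. This proves tightness. □

**Proof of Proposition 5** Suppose that scenario $i$ is locked through $v,v'$, and put $a=v-v'$. Then

$$\mathbb P\big(a^Tg_i^0\ne0\big)>0, \tag{11}$$

because $v,v'\in A_i$ and $a^T(v-u^*)-a^T(v'-u^*)=\|a\|^2>0$.

*Perturbed stepsize.* Since $\gamma_k/\eta_k\to0$, the offset $W_a^t$ does not depend on $t$. By Lemma 1 and ergodicity, it is a finite constant $w$. The ergodic theorem gives $C_i(T)/T\to\beta w$, so tightness forces $w=0$.

The increments of $C_i$ are then $-\varepsilon\chi_i^ts_ta^Tg_i^t$. They form a bounded stationary ergodic martingale difference sequence, which is nonzero by (11). This contradicts the central limit theorem. Thus no scenario is locked.

*Plain stepsize.* Let $E$ be the $d$-dimensional linear space parallel to the smallest face of $\mathcal U$ containing $u^*$. Since $\mathbb Ev_i^0=u^*$, the set $A_i$ lies in that face, and so $a\in E$.

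At points of the polytope $\mathcal U$ near $u^*$, the normal cone is contained in the normal cone at $u^*$, which is orthogonal to $E$. Hence, for large $k$,

$$a^Tu^k=a^T\Big(u_0-\mu^{-1}\sum_{i'}x_{i'}^k\Big).$$

In the regime, this yields

$$W_a^{t+1}-W_a^t=\mu^{-1}\sum_{i'}\chi_{i'}^t\,a^Tg_{i'}^t. \tag{12}$$

By Proposition 3, $|W_a^T-W_a^0|$ is bounded by a constant. By ergodicity, $W_a$ is itself bounded.

Now suppose that $d+1$ scenarios are locked, with vectors $a_i\in E$. There are coefficients $\alpha_i$, not all zero, such that $\sum_i\alpha_ia_i=0$. The identity $\sum_i\alpha_iW_{a_i}^k=0$ holds along the run. It also holds in the regime, since these offsets are finite. The increments of $\sum_i\alpha_iC_i$ are

$$\zeta_t=\chi_t\sum_i\alpha_i\,\mathbb 1[J_t=i]\,W_{a_i}^{t-l_t}.$$

Because $J_t$ is uniform,

$$\mathbb E[\zeta_t\,|\,\mathcal G_t,\theta_t]=\frac{\chi_t}N\sum_i\alpha_iW_{a_i}^{t-l_t}=0.$$

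Thus $(\zeta_t)$ is a bounded stationary ergodic martingale difference sequence. Its partial sums are tight by Lemma 1, so $\zeta_0=0$ almost surely.

Choose $i$ with $\alpha_i\ne0$ and $l$ with $\mathbb P(\chi_0=1,l_0=l)>0$. Since $\omega_0$ is independent of $\mathcal G_0$, we obtain $W_{a_i}^{-l}=0$ almost surely. By stationarity, $W_{a_i}\equiv0$. At an update of scenario $i$, (12) then gives $a_i^Tg_i^t=0$. Since $\chi_i^t$ is independent of $g_i^t$, this contradicts (11). □

**Proof of Theorem 1** By compactness of $\Omega$, every limit point of the empirical distribution of the table is the law of $v^0$ under some limit point of $(Q_K)$. By Proposition 2, the latter is a mixture of regimes. In each regime, the law of $v^0$ is $d_0$-decoupled by Propositions 3–5. □

**Proof of Corollary 1** Consider a $d_0$-decoupled distribution. The independent entries contribute at most $D/\sqrt N$ to the $L^2$ norm of $\bar v-u^*$, and the remaining entries contribute at most $d_0D/N$. This proves (a).

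If the entries are binary and independent, their $j$-th coordinates are independent Bernoulli variables with parameter $u_j^*$. The resulting binomial law and mean squared error are the same for all $0$-decoupled distributions, which proves (b).

For (c), the martingale strong law allows us to replace the sampled set by the average over all sets of size $M$. A uniform set avoids $d$ given scenarios with probability at least $1-Md/N$, and in that case the count is binomial. □

**Proof of Theorem 2** Let $B_j^k=\sum_iv_{ij}^k$. The point $\bar u^k$ is a coordinatewise majority vote, so the Lipschitz condition gives

$$H(\bar u^k)\ge\sum_ih_i(v_i^k)-\frac\Lambda N\sum_j\min\{B_j^k,\,N-B_j^k\}.$$

Under a $d_0$-decoupled distribution, the first sum has mean $\bar H(u^*)$. Replace the exceptional entries by independent copies of themselves. Each count then becomes binomial, and its expected absolute change is at most $2d_0u_j^*(1-u_j^*)$. Inequality (4) follows from Theorem 1.

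For the converse, write $p=m'/m$ and index the $n=m^N$ coordinates by $z\in\{1,\dots,m\}^N$. Let $\mathcal B_i$ consist of the vectors $z\mapsto\mathbb 1[z_i\in Z]$, where $Z\subset\{1,\dots,m\}$ has $m'$ elements. Define

$$h_i(v)=-\frac\Lambda N\min_{y\in\mathcal B_i}\|v-y\|_1.$$

Each $\mathcal B_i$ has barycenter $p\mathbf 1$. With $u_0=p\mathbf 1$, we therefore have $u^*=u_0$ and $\bar H(u^*)=0$.

For any choice of $y_i\in\mathcal B_i$, the count $\sum_iy_i(z)$ at a uniformly chosen coordinate $z$ has law $\operatorname{Bin}(N,p)$. Hence $\min_v\sum_i\|v-y_i\|_1=nN\,b_N(p)$ for every such choice. It follows that $\max H=-\Lambda n\,b_N(p)$. □

**Proof of Theorem 3** Index the scenarios by the permutations $\pi$ of $\{1,\dots,m\}$. Put $n=2m$ and write $v=(v',v'')$ with $v',v''\in\{0,1\}^m$. Let $\mathcal B_\pi=\{(e_c,e_{\pi(c)}):1\le c\le m\}$, where the $e_c$ are unit vectors. Define

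$$h_\pi(v)=\begin{cases}0,&v\in\mathcal B_\pi,\\ -\Gamma,&v'=0,\\ -3\Gamma,&\text{otherwise,}\end{cases}\qquad\text{where}\quad\Gamma>2n\gamma_0\Big(N\sum_{k\ge0}(1+rk)^{-2q}\Big)^{1/2}.$$

Ties within $\mathcal B_\pi$ are broken in favor of the smallest $c$.

A point with $v'=0$ costs $N\Gamma$. Any other point belongs to at most $N/m$ of the sets $\mathcal B_\pi$, and so costs at least $3N\Gamma(1-1/m)\ge2N\Gamma$. The optimal solutions are therefore exactly the points with $v'=0$.

Each $\mathcal B_\pi$ has barycenter $u_0$. Hence $u^*=u_0$, $\bar h_\pi(u^*)=0$, $d=2m$, and $x=0$ minimizes $f$.

(a) Since the synchronous method starts at a minimizer, the subgradient inequality gives $\|x^k\|^2\le nN\sum_{k'}\lambda_{k'}^2$. Thus $\sqrt n\,\|x_\pi^k\|<\Gamma$, and every subproblem solution lies in $\mathcal B_\pi$.

Let $P_\pi$ be the permutation matrix with $P_\pi e_c=e_{\pi(c)}$. We claim that $x_\pi^k=(\xi^k,P_\pi\psi^k)$, for vectors $\xi^k,\psi^k$ that do not depend on $\pi$. This holds for $k=0$.

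If it holds at iteration $k$, the point $(e_c,e_{\pi(c)})$ has subproblem value $\xi_c^k+\psi_c^k$ in every scenario. All scenarios therefore select the same $c$. Moreover, $\sum_\pi P_\pi\psi^k$ has equal coordinates, and so does the second half of $u^k$. The update thus preserves the claimed form.

It follows that every convex combination of table entries has first half $e_c$, and so does each of its projections. Such a point costs at least $2N\Gamma$.

(b) Under a $d_0$-decoupled distribution we have $\mathbb Eh_\pi(v_\pi)=0$, so $v_\pi\in\mathcal B_\pi$ almost surely. The condition $\mathbb Ev_\pi=u^*$ then makes the index $c$ uniform.

A uniformly sampled triple of scenarios avoids the exceptions with probability at least $1-6m/N$. In that case, its three indices are independent, and they are distinct with probability at least $1-3/m$. The majority vote then has $v'=0$ and is optimal. Theorem 1 and the martingale strong law give the stated frequency. □
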